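# Counting Indistinguishable Individuals with Multi-Relational Contextual Hierarchies: Cutoffs for Role-Free Repositories

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-relational Contextualized Knowledge Repositories (CKRs) inherit defeasible axioms along several contextual relations and select models by a lexicographic preference. We observe that this preference can count. A repository without roles may have a model for one individual and none for two identical ones. We ask how far it can count, and answer the question for role-free repositories without nominals and *eval*-expressions on layered hierarchies, which include all products of forests.

For m relations of depth d and a population of identical individuals, a repository that has a model for d·m(m−1)/2 + 1 individuals has one for any number. This bound is exact, and we give the exact bound for unequal depths as well. With two relations, entailment stabilises at the same point. In general it may keep changing up to about (d+1)^m individuals, which is tight up to polynomial factors. When the number of individuals is given in binary and m is part of the input, satisfiability stays in Σ₂ᵖ, while entailment is coNEXPTIME-complete.

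## 1 Introduction

Contextualized Knowledge Repositories organise description logic knowledge into contexts (Serafini and Homola 2012). Their axioms can be defeasible (Bozzato, Eiter and Serafini 2018) and can be inherited along a hierarchy (Bozzato, Serafini and Eiter 2018). Bozzato, Eiter and Kiesel (2021) extended simple CKRs (sCKRs) to several contextual relations, such as time and coverage. Each relation compares the exceptions made by two models, and the first relation that expresses a preference decides.

Their running example describes a corporation with a single supervisor. One would expect that hiring more supervisors, all described alike and unrelated to each other, changes nothing. The preference, however, compares the exceptions of all individuals together. One individual can create a tie in an important relation, so that a less important relation decides about another individual.

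This raises a question that, to our knowledge, has not been considered: *how many copies of an individual must be examined before the answers stop changing?* We call this number a *cutoff*. We study it for *unary* sCKRs, which have no roles, nominals or *eval*-expressions, so that the preference is the only link between individuals. The hierarchies are *layered*, with m relations of depths at most d = (d₁,…,d_m). Our contributions are as follows.

**(1)** For populations of identical individuals, the cutoff for satisfiability is exactly θ(d) + 1, where

$$\theta(\mathbf d)=\sum_{i=1}^{m}\Big(\sum_{j\le i}d_j-\max_{j\le i}d_j\Big).$$

It does not depend on the number or size of the axioms.

**(2)** With two relations, min(d₁,d₂) + 1 copies also settle all instance queries about the original individuals, even if other individuals are present.

**(3)** With three or more relations, we determine the cutoff for entailment up to a polynomial factor. It is exponential in m, even for repositories that have models of every size.

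**(4)** For a number of copies given in binary and unbounded m, entailment is coNEXPTIME-complete, whereas satisfiability is in Σ₂ᵖ. Moreover, reproducing the answers for all population sizes with a fixed number of relations can require exponentially many contexts.

The main text outlines the arguments, and the Appendix contains complete proofs.

## 2 Preliminaries

**Unary sCKRs.** We specialise the definitions of Bozzato, Eiter and Kiesel (2021). A *hierarchy* is a finite set **N** of contexts with strict orders ≺₁,…,≺_m, listed by decreasing priority. We write ⪯_* for the reflexive and transitive closure of their union, and ⪯₋ᵢ for the same closure without ≺ᵢ.

A *unary sCKR* 𝔎 assigns to each context a finite set of

- assertions A(b),
- strict axioms A₁ ⊓ … ⊓ A_k ⊑ B, where k ≥ 1, the A_j are atomic, and B is atomic or ⊥, and
- defaults Dᵢ(α), where α is an axiom of this form.

Each default is declared in only one context. We adopt unique and standard names, so the domain is the set of individual names.

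**Semantics.** The *strict part* at a context c consists of the assertions and strict axioms of all c′ ⪰_* c, and of every α such that Dᵢ(α) is declared in some c′ ⪰₋ᵢ c. A default Dᵢ(α) declared in c′ is *overridable at c via p* if c ≺ᵢ p ⪯₋ᵢ c′.

A *clashing assumption map* χ gives, for each c and i, a set χᵢ(c) of pairs ⟨α,b⟩ with Dᵢ(α) overridable at c. A *CAS model* for χ interprets each context c so that the strict part holds, and α(b) holds whenever Dᵢ(α) is overridable at c and ⟨α,b⟩ ∉ χᵢ(c). It is *justified* if every ⟨α,b⟩ ∈ χᵢ(c) has a *clashing set*. This is a satisfiable set of possibly negated assertions that contradicts α(b) and holds at c in all CAS models for χ.

The local preference is as follows.

*(LP).* χ′ᵢ(c) > χᵢ(c) if for each element of χ′ᵢ(c) ∖ χᵢ(c), overridable via p, there is an element of χᵢ(c) ∖ χ′ᵢ(c) that is overridable via some p′ ≺ᵢ p.

We call χ′ *strictly better at (c,i)* if χ′ᵢ(c) > χᵢ(c) holds and the converse fails. It *prevails in relation i* if it is strictly better at some (c,i) and χ is strictly better at no (c′,i).

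*(MP).* χ′ is preferred to χ if, for some i, it prevails in relation i and neither map prevails in any relation j < i.

The last clause is written χ′ⱼ ≈ χⱼ in the original, and explained as prevailing "or its converse" not holding. We read this as "neither holds", because the two can never hold together.

A *CKR model* is a justified CAS model to which no justified CAS model is preferred. 𝔎 is *satisfiable* if it has a CKR model, and 𝔎 ⊨ c : Q(b) if Q(b) holds at c in all CKR models.

**Layered Hierarchies.** A hierarchy is *layered* if, for all c and i, the ≺ᵢ-ancestors of c form a chain and no context is ⪰₋ᵢ two different members of this chain. We number the chain 1, 2, … starting from its most general member. A default that is overridable at c is then overridable via a unique p, and the number of p is its *level*. The *depth* is at most d if all chains of relation i have at most dᵢ members. Throughout, dᵢ ≥ 1.

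Any product of forests, with ≺ᵢ acting on coordinate i, is layered, since ⪯₋ᵢ preserves that coordinate. Our lower bounds use two hierarchies with a bottom context c₀:

- the *grid*, which is the product of chains with dᵢ + 1 elements, and
- the *star*, which has a separate ≺ᵢ-chain of dᵢ contexts above c₀ for each i.

The running example of Bozzato, Eiter and Kiesel is a unary sCKR on the grid of depth (2,2).

## 3 Repositories with Copies of an Individual

**Definition 1 (copies).** For an individual a of 𝔎 and n ≥ 1, the sCKR 𝔎ⁿ results from adding n − 1 fresh individuals, each with the same assertions as a in the same contexts.

**Example 1.** Consider the star with c₀ ≺₁ c_old (time) and c₀ ≺₂ c_world (coverage). Supervisors (S) may be assigned to Electronics (E), Robotics (R) or Musical instruments (M):

- c_old contains D₁(S ⊑ E) and D₁(S ⊑ R);
- c_world contains D₂(S ⊑ M);
- c₀ contains S(a) and declares E, R, M pairwise disjoint.

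A justified model assigns each supervisor to one field. With one supervisor, time prefers E and R to M, and there are two CKR models.

With two supervisors, a model that uses M is beaten in the same way. Suppose that both are in E or R. Move the first to M, and let the second switch between E and R. The two sets of temporal exceptions are now incomparable, so coverage decides, and it prefers the new model. Hence 𝔎² has no CKR model. ◇

**Definition 2 (cutoffs).** Let 𝔎 range over the unary sCKRs on layered hierarchies of depth at most d.

- The *satisfiability cutoff* σ(d) is the least n₀ such that, whenever a is the only individual of 𝔎 and 𝔎^{n₀} is satisfiable, all 𝔎ⁿ are satisfiable.
- The *entailment cutoff* η(d) is the least n₀ such that, for every 𝔎 and every individual a of 𝔎, all 𝔎ⁿ with n ≥ n₀ entail the same assertions c : Q(b) about the individuals b of 𝔎.

**Types and Moves.** Let X be a set of defaults that are overridable at c. The propositional Horn theory T(c,b,X) consists of the strict part at c and the overridable defaults outside X, all instantiated at b. A *type* of b at c is an inclusion-minimal X for which this theory is satisfiable. An individual without assertions has only the type ∅ and can be ignored.

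Let L(d) be the product of the sets {0,…,dᵢ}, ordered componentwise. Replacing a type X by a type Y of the same individual is a *move* (g,ℓ) ∈ L(d) × L(d):

- the *gain* gᵢ is the greatest level of a default of relation i in X ∖ Y;
- the *loss* ℓᵢ is the greatest such level in Y ∖ X.

The maximum of the empty set is 0. The *join* of several moves is their componentwise maximum. A pair (g,ℓ) *wins* if g is lexicographically greater than ℓ. A tuple of types is *stable* if no choice of at most one move per position has a winning join. Subtuples of stable tuples are clearly stable.

**Lemma 1.** *Let 𝔎 be a unary sCKR on a layered hierarchy. For a map χ, put X_{c,b} = {Dᵢ(α) : ⟨α,b⟩ ∈ χᵢ(c)}.*

1. *χ has a justified CAS model iff every X_{c,b} is a type. In that case, Q(b) holds at c in all CAS models for χ iff T(c,b,X_{c,b}) entails it.*
2. *These models are CKR models iff the tuple (X_{c,b})_b is stable for every c.*

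Adding copies can therefore only destroy satisfiability and only add consequences.

## 4 The Cutoff for Satisfiability

Put θᵢ = Σ_{j≤i} d_j − max_{j≤i} d_j, so that θ(d) = θ₁ + … + θ_m.

**Theorem 1.** *σ(d) = θ(d) + 1. If m ≥ 2, then on both the grid and the star of depth d there is a unary sCKR with one individual such that 𝔎ⁿ is satisfiable iff n ≤ θ(d).*

For two relations, θ = min(d₁,d₂), so Example 1 is extremal for depth (1,1). For m relations of equal depth d, θ = d·m(m−1)/2.

For the upper bound, we show that a long stable tuple contains a type that can be repeated indefinitely. Otherwise every position has a set of moves with a winning join. A position can make only one move, so a win has to be assembled from the sets of different positions. Hall's theorem shows that this is possible once more than θᵢ positions win at the same relation i. For the lower bound, we realise a prescribed system of moves by an sCKR, and choose one in which each obstruction to such a matching occurs.

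## 5 The Cutoff for Entailment

An instance query singles out one individual. We must then ask whether this individual's type survives in the company of the others. Let w(d) be the size of a largest antichain in L(d).

**Theorem 2.**

1. *If m ≤ 2, then η(d) = θ(d) + 1.*
2. *If m ≥ 3, then*

$$w(d_2,\dots,d_{m-1})+2\;\le\;\eta(\mathbf d)\;\le\;\theta(\mathbf d)\,w(\mathbf d)+2 .$$

*The lower bound in 2 is witnessed, on the grid and on the star, by an sCKR with one individual for which every 𝔎ⁿ is satisfiable.*

The bounds in 2 are polynomially close, since w(d) ≤ (d₁+1)(d_m+1)·w(d₂,…,d_{m−1}). Vectors of equal sum form an antichain, so |L(d)|/(1 + Σdᵢ) ≤ w(d) ≤ |L(d)|. For equal depths d, the cutoff is thus (d+1)^m up to factors polynomial in m and d.

**Example 2.** On the time-and-coverage grid of depth (2,2), three copies of an individual settle all instance queries, whatever unary axioms the contexts contain. With twenty relations of depth one, 191 identical supervisors settle satisfiability. Yet a conclusion about the first supervisor may appear only when supervisor number 48,622 is hired, as the largest antichain in {0,1}¹⁸ has 48,620 elements. ◇

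The exponential gap arises because the queried individual can offer incomparable gains. Each of them compensates the losses of a different type of colleague.

**Reasoning and Complexity.** The same mechanism can encode computations.

**Theorem 3.** *Let the input be a unary sCKR 𝔎 with one individual a on a layered hierarchy, and a number n in binary.*

1. *Deciding whether 𝔎ⁿ is satisfiable is in Σ₂ᵖ.*
2. *For every fixed m, deciding 𝔎ⁿ ⊨ c : Q(a) is in Π₂ᵖ.*
3. *If m is part of the input, deciding 𝔎ⁿ ⊨ c : Q(a) is coNEXPTIME-complete. Hardness holds for stars of depth one and sCKRs that are satisfiable for every n.*

In the reduction, the colleagues spell out the cells of an exponentially large tiling. The queried individual keeps its type exactly when no two cells are in conflict. The construction also shows that additional relations cannot be traded for a moderately larger hierarchy.

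**Corollary 1.** *There are unary sCKRs 𝔎_k of size polynomial in k, on stars of depth one, such that 𝔎_kⁿ ⊨ c₀ : Q(a) iff n ≥ 2^k + 2. For fixed m, any unary sCKR with this property on a layered hierarchy with m relations has 2^{Ω(k)} contexts.*

## 6 Discussion and Conclusions

We determined how far the preference of multi-relational sCKRs can count in the unary, layered case. The closest work is that of Bozzato, Eiter and Kiesel (2021), whose semantics is restated by Bozzato, Eiter, Kiesel and Stepanova (2023). The complexity results discussed there and by Bozzato, Serafini and Eiter (2018) concern explicitly listed individuals and lie within the second level of the polynomial hierarchy.

The 2021 paper traces cyclic preferences to *eval*-expressions. Example 1 has none, yet 𝔎² has justified models and no CKR model, so it entails every assertion. Selecting optimal justified models under a strict partial order, as asprin does (Brewka et al. 2015), always returns one here. Hence the correctness theorem for the asprin encoding (Theorem 2 of that paper) cannot hold for (MP) as defined.

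In our setting, the counting disappears if ≈ is replaced by equality. Suppose that χ′ prevails in relation i and equals χ in all earlier relations. Take a context where gᵢ > ℓᵢ, and an individual that attains gᵢ there. Changing only this individual at this context already gives a preferred model. Individuals can then be treated separately, and copies have no effect. Our bounds thus measure the effect of treating incomparable sets of exceptions as tied.

That lexicographic rules with such ties can cycle goes back to Tversky (1969). Transitive ways of combining preferences by priority are studied by Andréka, Ryan and Schobbens (2002). Independence of unrelated parts of a knowledge base is the subject of syntax splitting (Kern-Isberner, Beierle and Brewka 2020), and the notion of a cutoff comes from parameterised verification (Emerson and Namjoshi 1995). Assembling one winning combination from several follows the idea of the colourful Carathéodory theorem (Bárány 1982) and its max-plus versions (Gaubert and Meunier 2010). There the points may be rescaled. Levels cannot be rescaled, which is why the depths enter θ.

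**Outlook.** The exact value of η for m ≥ 3 remains open. So do the cutoffs for hierarchies that are not layered and for repositories with roles or *eval*-expressions.

## References

Andréka, H., Ryan, M. and Schobbens, P.-Y. 2002. Operators and laws for combining preference relations. *J. Logic Comput.* 12, 13–53.

Bárány, I. 1982. A generalization of Carathéodory's theorem. *Discrete Math.* 40, 141–152.

Bozzato, L., Eiter, T. and Kiesel, R. 2021. Reasoning on multi-relational contextual hierarchies via answer set programming with algebraic measures. arXiv:2108.03100.

Bozzato, L., Eiter, T., Kiesel, R. and Stepanova, D. 2023. Contextual reasoning for scene generation. arXiv:2305.02255.

Bozzato, L., Eiter, T. and Serafini, L. 2018. Enhancing context knowledge repositories with justifiable exceptions. *Artif. Intell.* 257, 72–126.

Bozzato, L., Serafini, L. and Eiter, T. 2018. Reasoning with justifiable exceptions in contextual hierarchies. In *Proc. KR*. Appendix: arXiv:1808.01874.

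Brewka, G., Delgrande, J., Romero, J. and Schaub, T. 2015. asprin: Customizing answer set preferences without a headache. In *Proc. AAAI*.

Dilworth, R. P. 1950. A decomposition theorem for partially ordered sets. *Ann. Math.* 51, 161–166.

Emerson, E. A. and Namjoshi, K. S. 1995. Reasoning about rings. In *Proc. POPL*.

Gaubert, S. and Meunier, F. 2010. Carathéodory, Helly and the others in the max-plus world. *Discrete Comput. Geom.* 43, 648–662.

Hall, P. 1935. On representatives of subsets. *J. London Math. Soc.* 10, 26–30.

Kern-Isberner, G., Beierle, C. and Brewka, G. 2020. Syntax splitting = relevance + independence: New postulates for nonmonotonic reasoning from conditional belief bases. In *Proc. KR*.

Papadimitriou, C. H. 1994. *Computational Complexity*. Addison-Wesley.

Serafini, L. and Homola, M. 2012. Contextualized knowledge repositories for the Semantic Web. *J. Web Semant.* 12, 64–87.

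Tversky, A. 1969. Intransitivity of preferences. *Psychol. Rev.* 76, 31–48.

## Appendix A: Types and Moves

*Proof of Lemma 1.* (1) An interpretation is an independent choice of a truth assignment for each pair (c,b). It is a CAS model for χ iff each assignment satisfies T(c,b,X_{c,b}). This gives the statement on entailment, and shows that CAS models exist iff all these theories are satisfiable.

Assume that they are, and let Dᵢ(α) ∈ X_{c,b} with α = A₁ ⊓ … ⊓ A_k ⊑ B. If a clashing set exists, no CAS model satisfies α(b) at c, so T(c,b,X_{c,b}) ∪ {α(b)} is unsatisfiable. Conversely, if this union is unsatisfiable, the theory entails A₁(b),…,A_k(b) and ¬B(b), which form a clashing set.

Justification thus says that no single element of X_{c,b} can be removed. As enlarging X preserves satisfiability, this is minimality.

(2) Let χ and χ′ be justified, and let (g,ℓ) be the join of the moves from χ to χ′ at c. By (LP), χ′ᵢ(c) > χᵢ(c) iff ℓᵢ = 0 or ℓᵢ < gᵢ. The converse holds iff gᵢ = 0 or gᵢ < ℓᵢ. Hence χ′ is strictly better at (c,i) iff gᵢ > ℓᵢ.

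If the tuple at c is unstable, make the winning moves at c and leave the other contexts unchanged. The resulting map is justified by (1) and is preferred to χ.

Conversely, let χ′ be preferred to χ through relation i. Let j ≤ i be the least relation in which either map is strictly better at some context. Then χ′ is strictly better at some (c,j). For j = i this holds by definition, and for j < i the map χ would otherwise prevail in j. At this c we have g_h = ℓ_h for h < j and g_j > ℓ_j, so the tuple at c is unstable. □

**Lemma 2.** *An unstable tuple has an unstable subtuple of length at most m.*

*Proof.* From a winning choice of moves, keep for each j one move that attains g_j. The gain is unchanged and no entry of the loss increases, so the join still wins. □

## Appendix B: Proofs of the Upper Bounds

For vectors sᵃ and a nonempty index set B, let s^B be the componentwise maximum of the sᵃ with a ∈ B.

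**Lemma 3.** *Let (sᵃ)_{a∈A} be a family of vectors in L(d₁,…,dᵢ) with |A| > θᵢ. Then there are a nonempty B ⊆ A and an injection φ : {j : s^B_j > 0} → B such that s^{φ(j)}_j = s^B_j for all j in its domain.*

*Proof.* Suppose not, and let B ⊆ A be nonempty. Connect each j with s^B_j > 0 to all a ∈ B with sᵃ_j = s^B_j. No matching covers all these j. By the theorem of Hall (1935), some nonempty set J of them has at most |J| − 1 neighbours. It has at least one neighbour.

Starting with B = A, delete these neighbours and repeat until B is empty. Let J₁, J₂, … be the sets used. Each round with j ∈ J_r starts with s^B_j > 0 and removes all vectors attaining this value. Hence j lies in at most d_j of the sets. Choosing j* ≤ i with d_{j*} maximal, we get

$$|A|\le\sum_r(|J_r|-1)\le\sum_r|J_r\setminus\{j^*\}|\le\sum_{j\le i,\ j\ne j^*}d_j=\theta_i,$$

a contradiction. □

Fix a context and a possibly empty tuple X̄ of types. A type Z of a is *repeatable over X̄* if X̄ followed by any number of copies of Z is stable. For empty X̄ we just say *repeatable*.

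**Lemma 4.** *Let (X̄,Z₁,…,Z_n) be stable, where Z₁,…,Z_n are types of copies of a. If n > θ(d)w(d), then some Z_k is repeatable over X̄. If X̄ is empty, n > θ(d) suffices.*

*Proof.* Suppose that no Z_k is repeatable over X̄. For each k there are then a choice μ_k of moves for X̄ and a set M_k of moves of Z_k whose overall join (gᵏ,ℓᵏ) wins. Let i(k) be the first coordinate where gᵏ and ℓᵏ differ. Let pᵏ be the joint gain of μ_k and sᵏ the joint gain of M_k, so that gᵏ = max(pᵏ,sᵏ).

Partition L(d) into w(d) chains (Dilworth 1950). Classify the positions k by i(k) and by the chain containing pᵏ. If X̄ is empty, all pᵏ are 0 and only one chain occurs. It therefore suffices to show that a class with i(k) = i has at most θᵢ members.

Otherwise, apply Lemma 3 to the first i coordinates of the vectors sᵏ in the class, obtaining B and φ. Choose k* ∈ B with p^{k*} greatest, which is possible because these vectors lie in a chain. Let X̄ make the moves μ_{k*}. For each j in the domain of φ, let position φ(j) make a move from M_{φ(j)} with j-th gain s^B_j. Since φ is injective, no position moves twice.

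Let (g,ℓ) be the join. For j ≤ i,

$$g_j\ \ge\ \max(p^{k^*}_j,s^B_j)\ =\ \max_{k\in B}g^k_j .$$

Every move used belongs to μ_k or M_k for some k ∈ B, so ℓ_j ≤ max_{k∈B} ℓᵏ_j. For all k ∈ B we have ℓᵏ_j = gᵏ_j if j < i, and ℓᵏᵢ < gᵏᵢ. Hence g_j ≥ ℓ_j for j < i, and gᵢ > ℓᵢ. The join wins, contradicting stability. □

*Upper bound in Theorem 1.* If 𝔎^{θ+1} is satisfiable, each context has a stable tuple of length θ + 1. By Lemma 4 it has a repeatable type, and thus stable tuples of every length. Now apply Lemma 1. □

*Upper bounds in Theorem 2.* By Lemma 1, the assertions that 𝔎ⁿ entails about the individuals of 𝔎 are determined by the following data: for each context, the set of tuples X̄ of types of these individuals that extend to a stable tuple of 𝔎ⁿ. These sets can only shrink as n grows.

If X̄ extends for n = θw + 2, there are θw + 1 fresh copies. By Lemma 4, one of their types is repeatable over X̄, so X̄ extends for every n. This argument is valid for all m.

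Let m ≤ 2, and suppose that X̄ extends for n = θ + 1. Apply Lemma 4 to the subtuple formed by a and its copies, obtaining a repeatable type Z among them. Append any number of copies of Z to the whole tuple. Up to order, each subtuple of length at most two either occurred before or consists of copies of Z. By Lemma 2 the longer tuple is stable. □

## Appendix C: Proofs of the Lower Bounds

In all constructions, the assertions and strict axioms are placed in the bottom context c₀ of the grid or the star. Every other context then has only the type ∅. A default Dᵢ(α) declared in the ≺ᵢ-ancestor of c₀ with number t is overridable at c₀ with level t, and is not in the strict part there.

**Lemma 5.** *Let m ≥ 2 and let V be a finite nonempty set. For v ∈ V, let M(v) be a set of pairs (g,ℓ) ∈ L(d) × L(d) with g ≠ 0 and ℓ₁ ≥ 1. On the grid and on the star there is a unary sCKR with one individual and with types X_v at c₀ such that:*

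1. *a tuple is stable iff it has the form (X_{v₁},…,X_{v_n}) and no choice of at most one pair from each M(v_k) has a winning join;*
2. *for each v there is a concept that is entailed under all X_{v′} with v′ ≠ v, but not under X_v.*

*Proof.* A *token* e of relation i and level t is a default Dᵢ(S ⊑ A_e) of that level, with A_e fresh. Assert S(a).

Any nonempty antichain 𝒯 of sets of tokens can be made the set of types. For each set F of tokens that meets every member of 𝒯, add the strict axiom ⊓_{e∈F} A_e ⊑ ⊥. Then T(c₀,a,X) is satisfiable iff the complement of X misses some member of 𝒯, that is, iff X contains a member of 𝒯. Under a type X, the concept A_e is entailed iff e ∉ X.

We use the following distinct tokens.

- For each v, a set Tag_v with one token of level d_j for each relation j.
- For each v and μ = (g,ℓ) ∈ M(v), a set G_{v,μ} with one token of relation j and level g_j for each j with g_j > 0. A set L_{v,μ} is formed from ℓ in the same way.
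- Tokens p, q, r of relation 1 and a token z of relation 2, all of level 1.

Put C₁ = {r,q}, C₂ = {q,z}, C₃ = {r,p} and C₄ = {p,z}. Let 𝒯 consist of the sets

$$X_v=\mathrm{Tag}_v\cup\bigcup_{\mu\in M(v)}G_{v,\mu},\qquad Y_{v,\mu,h}=(X_v\setminus G_{v,\mu})\cup L_{v,\mu}\cup C_h\quad(1\le h\le4).$$

This is an antichain. Sets with different v are separated by the tags. Sets with the same v are separated by the nonempty sets G_{v,μ} and by the C_h.

The replacements C₁ → C₂ and C₃ → C₄ have gain (1,0) and loss (0,1) in the first two relations. The replacements C₂ → C₃ and C₄ → C₁ have gain (1,1) and loss (1,0). All four win, so no Y_{v,μ,h} occurs in a stable tuple.

A move from X_v to a type with another tag has loss d, so it is part of no winning join. The move from X_v to Y_{v,μ,h} has gain g and loss at least ℓ. For h = 1 its loss is exactly ℓ, because ℓ₁ ≥ 1. Increasing a loss cannot create a win, which proves 1. For 2, take A_e with e ∈ Tag_v. □

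Below, e_j denotes the j-th unit vector.

*Lower bound in Theorem 1.* For m = 1 there is nothing to prove. For m ≥ 2, let V consist of the pairs (i,r) with 2 ≤ i ≤ m and 1 ≤ r ≤ max_{j≤i} d_j. For such a pair, put t_j = min(r,d_j) and

$$\ell^{i,r}=(t_1,\dots,t_{i-1},\,t_i-1,\,d_{i+1},\dots,d_m),\qquad M(i,r)=\{(t_je_j,\ \ell^{i,r}) : j\le i\}.$$

Apply Lemma 5. The join of the i pairs in M(i,r) wins, so no type is repeatable. By Lemma 4, 𝔎^{θ+1} is unsatisfiable.

Let J(i,r) = {j ≤ i : d_j ≥ r}. Form a tuple with |J(i,r)| − 1 positions of *class* (i,r), that is, of type X_{(i,r)}, for each (i,r) ∈ V. Since Σ_r (|J(i,r)| − 1) = θᵢ and θ₁ = 0, its length is θ. We show that it is stable.

Suppose that some choice has a winning join (g,ℓ), and let i be the first coordinate where g and ℓ differ. Call the positions that contribute a pair *movers*.

As ℓᵢ < gᵢ ≤ dᵢ, no mover has class (i′,r′) with i′ < i. A mover of class (i′,r′) with i′ > i has i-th loss min(r′,dᵢ), which is at least its i-th gain. So gᵢ is attained by a mover of some class (i,r₀), and gᵢ = min(r₀,dᵢ). For movers with i′ > i we obtain min(r′,dᵢ) ≤ ℓᵢ < min(r₀,dᵢ), and hence r′ < r₀.

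Let r ≥ r₀ be greatest such that some mover has class (i,r). Then all movers of other classes have all gains below r. Let j ∈ J(i,r), so that t_j = r. If j < i, then g_j = ℓ_j ≥ r. If j = i, then gᵢ > ℓᵢ ≥ r − 1. In both cases a mover of class (i,r) must supply the gain in coordinate j.

Each mover gains in only one coordinate. So there are at least |J(i,r)| movers of this class, a contradiction. □

*Lower bounds in Theorem 2.* For m = 1 the bound is trivial. For m = 2, use the sCKR just constructed and a fresh concept Q. Then 𝔎^θ does not entail c₀ : Q(a), while the unsatisfiable 𝔎^{θ+1} does.

For m ≥ 3, let 𝒜 ⊆ L(d) be an antichain of w′ = w(d₂,…,d_{m−1}) nonzero vectors supported on the *middle* coordinates 2,…,m−1. Apply Lemma 5 to V = 𝒜 ∪ {∗} with

$$M(u)=\{(e_1,\,e_1+u),\ (e_m,\,e_1+u)\}\quad(u\in\mathcal A),$$

$$M(*)=\{(u,\,e_1+u):u\in\mathcal A\}\cup\{(e_1,e_1),\ (e_m,e_1)\}.$$

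The join of any nonempty choice has g₁ ≤ ℓ₁ = 1 and ℓ_m = 0, and satisfies g_j ≤ ℓ_j in the middle. It therefore wins iff g₁ = g_m = 1 and g agrees with ℓ in the middle. There are three cases.

- *No position has class ∗.* A nonempty choice has a loss but no gain in the middle. The tuple is stable, so every 𝔎ⁿ is satisfiable.
- *At least two positions have class ∗.* They win with (e₁,e₁) and (e_m,e₁).
- *Exactly one position has class ∗.* A win needs two movers with gains e₁ and e_m, and at least one of them has a loss in the middle. So ∗ must choose some (u, e₁+u), and the two movers have classes u′, u″ ≤ u. As 𝒜 is an antichain, u′ = u″ = u. Conversely, two positions of the same class u give a win together with ∗.

Thus X_∗ occurs in a stable n-tuple iff n ≤ w′ + 1. With the concept Q that Lemma 5(2) provides for ∗, we have 𝔎ⁿ ⊨ c₀ : Q(a) iff n ≥ w′ + 2. □

## Appendix D: Proofs for Reasoning and Complexity

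**Lemma 6.** *Let a circuit define a reflexive and symmetric relation "clash" on {0,1}^k. One can construct in polynomial time a unary sCKR 𝔎 with one individual, on a star of depth one, such that every 𝔎ⁿ is satisfiable, and 𝔎^{n+1} ⊭ c₀ : Q(a) iff there are n words no two of which clash.*

*Proof.* **Relations.** In order of priority, the relations are 1, 2, 3, 4, then the *keys* (β,j,b) for β ∈ {1,2}, 1 ≤ j ≤ k and b ∈ {0,1}, and finally a relation f. Let Ω = {1,2,3,4}. For a word u, let code_β(u) = {(β,j,u_j) : j ≤ k}.

Assert S(a). Giving a concept A the *scope* I means declaring Dᵢ(S ⊑ A) for each i ∈ I. Types then correspond to the maximal sets of scoped concepts that are consistent with the strict axioms, which we call *states*. A move gains the scopes of the concepts that it adds, and loses the scopes of those that it drops. A move that loses all relations is part of no win; we call the remaining nontrivial moves *useful*.

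We write A # B for A ⊓ B ⊑ ⊥. The scoped concepts form two groups, with A # B whenever A and B belong to different groups. Each state thus lies within one group.

**Common part.** Each group has its own copy of the following concepts: H with scope Ω, then P₁, P₂, P₃ with scope {1}, and P₄ with scope {2}. The axioms are P₁ # P₂, P₃ # P₄, and H # P_h for all h.

A state without H contains one of P₁, P₂ and one of P₃, P₄, and these choices can be changed freely. Each step of the cycle

{P₁,P₄} → {P₁,P₃} → {P₂,P₄} → {P₂,P₃} → {P₁,P₄}

wins. So only states containing H occur in stable tuples.

**First group.** It also contains

- I_{j,b}, whose scope is all relations, with I_{j,0} # I_{j,1};
- C_κ with scope {κ} for each key κ = (β,j,b), with C_κ ⊑ I_{j,b};
- W_β with scope {2+β} for β ∈ {1,2}, with W₁ # W₂, W_β # H, and W_β # C_{(β,j,b)} for all j, b.

By maximality, each state of this group contains exactly one of I_{j,0}, I_{j,1} for each j, and so spells a word u. For each u there is one state x_u containing H. It contains the C_κ with κ ∈ code₁(u) ∪ code₂(u).

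A useful move from x_u keeps the word and drops H. There are two possibilities:

- it adds no W_β, loses Ω, and gains a subset of {1,2};
- it adds one W_β, loses Ω ∪ code_β(u), and gains a subset of {1, 2, 2+β}.

For each β, the move that adds W_β, P₁ and P₄ exists and gains all of {1, 2, 2+β}.

**Second group.** It also contains

- Z, whose scope is all relations;
- R_κ and G_κ with scope {κ} for each key κ, with R_κ # G_κ, G_κ # H, and G_{(β,j,0)} # G_{(β,j,1)};
- F with scope {f} and W with scope {3,4}, with F # W, F # H and W # H.

Add Horn axioms that evaluate the circuit, using two fresh unscoped concepts per gate, one for each truth value. They derive a concept O from {G_κ : κ ∈ code₁(u) ∪ code₂(v)} iff u and v do not clash. Add F # O.

Every state of this group contains Z and exactly one of R_κ, G_κ for each κ. The only state containing H is x_∗, which consists of Z, H and all R_κ.

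Consider a useful move from x_∗, and let Γ be the set of keys κ for which it adds G_κ. The move loses Ω ∪ Γ. It gains Γ, a subset of {1,2}, and at most one of the sets {f} and {3,4}. If it gains f and Γ ⊇ code₁(u) ∪ code₂(v), then equality holds and u, v clash. Moreover, the following moves exist:

- (a) for clashing u, v and Γ = code₁(u) ∪ code₂(v), a move that adds F, P₁, P₄ and gains {1,2,f} ∪ Γ;
- (b) a move with Γ = ∅ that adds W, P₁, P₄, and so gains and loses exactly Ω.

**Stable tuples.** Every useful move from x_u or x_∗ loses all of Ω, loses every key that it gains, and does not lose f. A join of such moves therefore wins iff it gains f and gains every relation that it loses.

A tuple of states x_u alone cannot gain f. It is stable, so every 𝔎ⁿ is satisfiable. Two copies of x_∗ win by (a) and (b), where (a) is available because clashing is reflexive.

Suppose that x_∗ occurs exactly once. In a win it must gain f, so it gains neither 3 nor 4. Hence 3 is gained by some x_u that loses code₁(u), and 4 by some x_v at another position that loses code₂(v). Only x_∗ gains keys, so Γ contains both codes and u, v clash. Conversely, if the words at two positions clash, these two moves and (a) form a win.

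So (x_∗, x_{u₁},…,x_{u_n}) is stable iff no two of the words clash. Finally, add I_{1,0} ⊑ Q and I_{1,1} ⊑ Q for a fresh concept Q. Then Q is entailed under every x_u and not under x_∗, and the claim follows from Lemma 1. □

*Proof of Theorem 3.* Being a type is decidable in polynomial time by Horn satisfiability tests. Hence stability of an explicitly given tuple is in coNP. We may take dᵢ = |**N**| for all i, so that θ ≤ m²|**N**| and w ≤ (|**N**|+1)^m.

(1) By Theorem 1, replace n by min(n, θ+1). Guess a tuple of types for each context and verify stability.

(2) By Theorem 2, replace n by min(n, θw+2), which is polynomial for fixed m. To refute entailment, guess stable tuples as before and check that the type of a at c does not entail Q.

(3) To refute entailment, guess n types for each context. By Lemma 2, stability can be checked by trying all sets of at most m positions and all replacements for them. This takes exponential time.

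For hardness, we use the following NEXPTIME-complete problem (Papadimitriou 1994, Chapter 20). Given tiles with horizontal and vertical compatibility relations, a corner tile, and s ≥ 2 in binary, decide whether the s × s square can be tiled with that tile in the corner.

Encode pairs consisting of a cell and a tile as words of a fixed length k. Two words clash if

- one of them is not a valid code or puts a wrong tile in the corner,
- they name the same cell, or
- they put incompatible tiles on adjacent cells.

This relation is reflexive and symmetric and has a circuit of polynomial size. A tiling exists iff there are s² words no two of which clash. By Lemma 6, this holds iff 𝔎^{s²+1} ⊭ c₀ : Q(a). □

*Proof of Corollary 1.* Apply Lemma 6 with equality as the clash relation. There are n distinct words iff n ≤ 2^k, which gives the threshold 2^k + 2. For any unary sCKR with this threshold on a layered hierarchy with m relations, the upper bound θw + 2 from Appendix B yields 2^k ≤ m²|**N**|(|**N**|+1)^m. □
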